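# Strong Lottery Tickets with ε-Perturbation: Exact Representation and Dimension-Free Over-parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Known proofs of the strong Lottery Ticket Hypothesis (LTH) approximate a ReLU network of width $d$ and depth $L$ within error $\eta$ by pruning a random network of width $O(d\log(dL/\eta))$. Xiong, Liao and Kyrillidis (2023) also let each random weight move by at most $\varepsilon$. For $\varepsilon\le1$, their bound improves this width only by a constant factor. We prove that in their model, width $(2+o(1))\,d\log_2(1/\varepsilon)+O(\log L)$ suffices to represent every target *exactly*, and that the constant 2 is optimal.

We then consider i.i.d. uniform networks of depth $3L+1$ and show that width $O\big((d+\log L)\log\frac1{\varepsilon+\eta/L}\big)$ suffices. This removes the factor $\log d$ even for pruning alone. For a single target layer, we determine the optimal number of weights of a bounded-depth candidate: it is $\Theta\big(d^2\log\frac1{\varepsilon+\eta}\big)$.

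## 1 Introduction

The LTH (Frankle and Carbin, 2019) concerns sparse subnetworks that can be trained to the accuracy of a dense network. The *strong* LTH (Zhou et al., 2019; Ramanujan et al., 2020) asks for subnetworks that are accurate with no training. Pensia et al. (2020) proved that a random candidate network of depth $2L$ and width $O(d\log(dL/\eta))$ contains an $\eta$-approximation of every normalized target. For one target layer their candidate has $O(d^2\log(d/\eta))$ weights, while their lower bound is $\Omega(d^2\log(1/\eta))$.

Xiong, Liao and Kyrillidis (2023) interpolate between pruning and training by allowing an entrywise perturbation of size $\varepsilon$. Their main theorem requires width of order
$$
d\log\frac{dL}{\eta}\cdot\left(\frac1{\log(5/4+\varepsilon/2)}+\frac1{1+\varepsilon}\right).\tag{1}
$$
The initial weights lie in $[-1,1]$, so the natural range is $\varepsilon\le1$. In that range, (1) has the same order as the bound without perturbation. This leads to the question we study:

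> *What is the true dependence of the over-parameterization on $\varepsilon$? Must the ratio between candidate width and target width grow with the target width at all?*

Earlier constructions solve one random subset sum problem for each target weight. They pay $\log d$ for two reasons: all $d^2$ problems must be solvable, and each must be solved to accuracy $\eta/\mathrm{poly}(d)$. We instead expand each row of the target in a redundant system of vectors, so that a constant fraction of the problems may fail. We also arrange for the remaining errors to cancel. Our contributions are as follows.

- For subset sum with perturbation, we show that $(1+o(1))\log_2\frac1{\varepsilon+\eta}$ candidates are necessary and sufficient to approximate a whole interval (Theorem 1).
- In the model of Xiong et al., we obtain exact representation with over-parameterization factor $O(\log(1/\varepsilon))$ (Theorem 2). We determine the leading constant (Theorem 4).
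- For i.i.d. uniform candidates, we remove the factor $\log d$ for every $\varepsilon\ge0$, at the cost of depth $3L+1$ (Theorem 3). For one target layer, a lower bound matches this in $d$, $\varepsilon$ and $\eta$ (Theorem 5).

At constant failure probability, and for any fixed $\gamma>0$, the bounds compare as follows.

| Result | Depth | Width | Error |
|---|---|---|---|
| Pensia et al., $\varepsilon=0$ | $2L$ | $O(d\log(dL/\eta))$ | $\eta$ |
| Xiong et al., $\varepsilon\le1$ | $2L$ | $O(d\log(dL/\eta))$ | $\eta$ |
| Theorem 2, $\varepsilon>0$ | $2L$ | $(2+\gamma)d\log_2(1/\varepsilon)+O_\gamma(d+\log L)$ | $0$ |
| Theorem 3, $\varepsilon\ge0$ | $3L+1$ | $O\big((d+\log L)\log\frac1{\varepsilon+\eta/L}\big)$ | $\eta$ |

## 2 Related Works

**Strong Lottery Ticket Hypothesis.** Malach et al. (2020) gave the first proof, with polynomial over-parameterization. Orseau et al. (2020) and Pensia et al. (2020) obtained logarithmic bounds. From the latter we take the reduction to subset sum, the sharing of hidden neurons between outputs, and the propagation of error through layers. Burkholz (2022) reduced the depth to $L+1$. Kumar and Natale (2026) treat quantized weights, where pruning alone can give exact representation. Their failure bound contains a union bound over all target weights, so their factor still grows like $\log(dL)$. Ferré et al. (2026) separate neuron pruning from weight pruning. To our knowledge, no earlier result has an over-parameterization factor independent of $d$.

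**Random Subset Sum.** Lueker (1998) proved that $O(\log(1/\eta))$ uniform candidates approximate an interval, and da Cunha et al. (2022) simplified his proof. The base-2 threshold for the closely related partitioning problem, which has a single target, is due to Borgs, Chayes and Pittel (2001). Our proof of Theorem 1 combines Lueker's recurrence with the squaring argument that Erdős and Rényi (1965) used in finite groups.

**Frames and Quantization.** Expansions with uniformly small coefficients are known as Kashin representations (Lyubarskii and Vershynin, 2010). Frames that tolerate erasures are studied by Fickus and Mixon (2012). Our rounding is a randomized form of first-order Sigma-Delta quantization (Benedetto, Powell and Yılmaz, 2006). Zhang and Saab (2024) use stochastic error correction to compress trained networks. What we add is a way to realize these devices inside a random network by pruning.

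## 3 Notations and Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, $\mu$ for Lebesgue measure, and $\sigma(a)=\max\{a,0\}$. Positive constants $c,C$ may change between occurrences. They depend only on $\gamma$ in statements that involve $\gamma$, and are absolute otherwise. Throughout, $\delta\in(0,1)$, and $\varepsilon,\eta\in[0,1/4]$ are not both zero. In the upper bounds, a larger $\varepsilon$ or $\eta$ may simply be replaced by $1/4$.

**Setup.** Fix widths $d_0,\dots,d_L$ with maximum $d$. The class $\mathcal F$ consists of the targets
$$
f(x)=W^L\sigma\big(W^{L-1}\cdots\sigma(W^1x)\big),\qquad W^\ell\in\mathbb R^{d_\ell\times d_{\ell-1}},\quad\|W^\ell\|\le1 .
$$
A candidate $g$ is a ReLU network of the same form, with weight matrices $U^1,\dots,U^h$. A *ticket* $\hat g$ is obtained by replacing each $U^j$ with $S^j\odot(U^j+Y^j)$, where $S^j$ is a binary mask and $\|Y^j\|_{\max}\le\varepsilon$. A *frozen* weight may be pruned but not perturbed. We consider two initializations.

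**Assumption 1 (sign initialization).** The candidate has depth $2L$. For each $\ell\in[L]$:

- (a) The matrix $U^{2\ell-1}\in\mathbb R^{2n_\ell\times d_{\ell-1}}$ is frozen. It has $n_\ell$ rows of $+1$'s and $n_\ell$ rows of $-1$'s.
- (b) The matrix $U^{2\ell}\in\mathbb R^{d_\ell\times2n_\ell}$ has independent $\mathrm{Unif}[-1,1]$ entries.

**Assumption 2 (uniform initialization).** The candidate has depth $3L+1$, and all its weights are independent $\mathrm{Unif}[-1,1]$. For integers $D$ and $k$, its layer widths from input to output are
$$
d_0,\quad D,\quad(D,\,4kD,\,d_1),\quad\dots,\quad(D,\,4kD,\,d_L).
$$

**Remark 1.** *Assumption 1 is the model of Xiong et al. We do not need their extra condition $\|W^\ell\|_{\max}\le1/2$. With $\varepsilon=0$, Assumption 2 is the setting of Pensia et al., apart from the layer structure.*

## 4 Subset Sum with ε-Perturbation

Call $x_1,\dots,x_n$ *$(\varepsilon,\eta)$-covering* if
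$$
\min_{s\in\{0,1\}^n,\ y\in[-\varepsilon,\varepsilon]^n}\Big|\sum_{i=1}^n s_i(x_i+y_i)-z\Big|\le\eta\qquad\text{for all }z\in[-1,1].
$$

**Theorem 1.** *Let $\gamma\in(0,1]$ and $\rho=\varepsilon+\eta$. If $n\ge(1+\gamma)\log_2(1/\rho)$, then $n$ independent $\mathrm{Unif}[-1,1]$ variables are $(\varepsilon,\eta)$-covering with probability at least $1-Ce^{-cn}$. Conversely, every $(\varepsilon,\eta)$-covering sequence satisfies $n+\log_2n\ge\log_2(1/\rho)$.*

*Sketch of proof.* The full proof is in Appendix A. On the whole real line, each new candidate nearly doubles the measure of the approximated set. After about $\log_2(1/\rho)$ candidates, the rest are used to fill one interval and translate it to the target.

**Remark 2.** *Taking $\eta=0$ shows that the number of candidates need not depend on the accuracy. Applying this weight by weight would still leave a factor $\log(dL)$ in the width, which the next section removes.*

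## 5 Strong Lottery Ticket Hypothesis with ε-Perturbation

### 5.1 Sign Initialization

We begin with one layer.

**Lemma 1.** *Let $\gamma\in(0,1]$ and $\zeta\in[0,1/4]$, with $\varepsilon+\zeta>0$. Consider two layers as in Assumption 1, with $p$ inputs, $2n$ hidden neurons and $p'$ outputs, where*
$$
n\ge(1+\gamma)\,p\log_2\frac1{\varepsilon+\zeta}+Cp .
$$
*With probability at least $1-p'e^{-cn}$, every $W\in\mathbb R^{p'\times p}$ with rows of norm at most 1 has a ticket satisfying*
$$
\|Wx-\hat g(x)\|\le2\zeta\,p\sqrt{pp'}\,\|x\|\qquad\text{for all }x.
$$

*Sketch of proof.* Pruning the first layer produces the features $\sigma(\pm\langle b,x\rangle)$ for any $b\in\{0,1\}^p$ we like. We choose slightly more than $p$ vectors $b$, which still span after a small fraction is deleted. Each output then uses only those vectors whose subset sum problems are solvable.

**Theorem 2.** *Let $\gamma\in(0,1]$ and $\rho=\varepsilon+\eta/(4Ld^3)$. Suppose Assumption 1 holds with*
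$$
n_\ell\ge(1+\gamma)\,d_{\ell-1}\log_2\frac1\rho+C\Big(d_{\ell-1}+\log\frac{d_\ell L}{\delta}\Big)\qquad\text{for all }\ell\in[L].
$$
*Then with probability at least $1-\delta$, every $f\in\mathcal F$ has a ticket with $\|f(x)-\hat g(x)\|\le\eta\|x\|_\infty$ for all $x$. In particular, if the condition holds with $\rho=\varepsilon>0$, every $f\in\mathcal F$ is exactly equal to a ticket.*

Lemma 1 and Theorem 2 are proved in Appendix B.

**Remark 3.** *The leading term has order $d\min\{\log(1/\varepsilon),\log(dL/\eta)\}$, so it never exceeds the order of (1). For fixed $\varepsilon>0$, the width is $O(d+\log(L/\delta))$ and the error is zero. By contrast, (1) is superlinear in $d$ and diverges as $\eta\to0$.*

### 5.2 Uniform Initialization

At $\varepsilon=0$, Theorem 2 still contains $\log d$. One more layer per target layer removes it, and makes deterministic weights unnecessary.

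**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\zeta\in[0,1/6]$ with $\varepsilon+\zeta>0$, and let $D\ge C(p+p')$ and $k\ge C\log\frac1{\varepsilon+\zeta}$. Consider a three-layer candidate with widths $p,D,4kD,p'$ and independent $\mathrm{Unif}[-1,1]$ weights. With probability at least $1-e^{-cD}$, every $W\in\mathbb R^{p'\times p}$ with rows of norm at most 3 has a ticket such that*
$$
\hat g(x)=\widehat Wx\quad\text{for all entrywise nonnegative }x,\qquad\|\widehat W-W\|\le C_0\zeta .
$$
*Only the last layer is perturbed.*

*Sketch of proof.* The positive weights of the first layer form a frame in which each row of $W$ has coefficients of size $O(1/D)$, even after erasures. The second layer keeps only weights of order $1/D$. Each subset sum problem therefore needs only *relative* accuracy $\zeta$. Randomized rounding with error feedback turns this into error $O(\zeta)$ in spectral norm.

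**Theorem 3.** *Suppose Assumption 2 holds with*
$$
D\ge C\Big(d+\log\frac L\delta\Big),\qquad k\ge C\log\frac1{\varepsilon+\eta/L}.
$$
*Then with probability at least $1-\delta$, every $f\in\mathcal F$ has a ticket with $\|f(x)-\hat g(x)\|\le\eta\|x\|$ for all $x$.*

Lemma 2 and Theorem 3 are proved in Appendix C.

**Remark 4.** *Take $\varepsilon=0$ and $\log(L/\delta)=O(d)$. The candidate then has $O(Ld^2\log(L/\eta))$ weights, compared with $O(Ld^2\log(dL/\min\{\eta,\delta\}))$ in Pensia et al. For fixed depth and accuracy, pruning alone needs only constant-factor over-parameterization, and it fails with probability $e^{-\Omega(d)}$.*

## 6 Lower Bounds

The first bound shows that the leading constant of Theorem 2 is optimal for exact representation, even when the target is fixed in advance.

**Theorem 4.** *For every $\gamma\in(0,1)$ there are $d_*$ and $\varepsilon_*>0$ such that the following holds for $d\ge d_*$ and $0<\varepsilon\le\varepsilon_*$. Let $W\in\mathbb R^{d\times d}$ be such that the entries of each row are linearly independent over $\mathbb Q$. Suppose Assumption 1 holds with $L=1$ and*
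$$
n_1\le(1-\gamma)\,d\log_2(1/\varepsilon).
$$
*Then the probability that some ticket equals $x\mapsto Wx$ is at most $\varepsilon^{\gamma d^2/2}$.*

Almost every $W$ satisfies this hypothesis. The second bound allows any layer widths, and allows every random layer to be perturbed.

**Theorem 5.** *Let $g:\mathbb R^d\to\mathbb R^d$ be a candidate with depth $h$ and $N$ weights. Assume each weight is either deterministic and frozen, or an independent $\mathrm{Unif}[-1,1]$ variable. Suppose that for each $W$ with $\|W\|\le1$ and $\|W\|_{\max}\le1/2$, with probability at least $1/2$ some ticket satisfies $\sup_{\|x\|\le1}\|Wx-\hat g(x)\|\le\eta$. Then*
$$
N\ge\frac{c\,d^2}{\log(2h)}\log\frac1{\varepsilon+\eta}.
$$

The proofs are in Appendices D and E.

**Remark 5.** *For $\varepsilon=0$, Pensia et al. prove such a bound, without the factor $\log(2h)$, by counting masks. For $\varepsilon>0$ there is a continuum of tickets, and a geometric argument is needed. For $L=1$, Theorem 3 attains the bound at depth 4. Thus $\Theta\big(d^2\log\frac1{\varepsilon+\eta}\big)$ weights are necessary and sufficient at bounded depth.*

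## 7 Concluding Remarks

For one target layer, the optimal size of a bounded-depth candidate depends on the perturbation scale and the error only through $\varepsilon+\eta$, up to constants. Neither forces an over-parameterization factor that grows with $d$.

Three questions remain open. We do not know whether pruning alone can avoid $\log d$ at depth $2L$. Our lower bounds concern one target layer, so they do not show that the term $\eta/L$ in Theorem 3 is necessary. Finally, our results establish existence, and do not show that gradient methods find these tickets.

## A Proof of Theorem 1

For the converse, each of the $2^n$ subsets approximates an interval of length at most $2(n\varepsilon+\eta)\le2n\rho$. These intervals cover $[-1,1]$, so $2^nn\rho\ge1$.

For the upper bound, we may assume that $n$ is large in terms of $\gamma$, by enlarging $C$. It suffices to show that every $z\in[-1,1]$ is within $\rho$ of a *nonempty* subset sum. Perturbing one summand then leaves error at most $\eta$.

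Put $k=\lceil n/(1+\gamma)\rceil$. Since $2^{-k}\le\rho$, we may prove this claim with $\rho=2^{-k}$. Let $\beta=\gamma/1000$ and $t=\lfloor\gamma n/8\rfloor\ge100\beta n$. Split the candidates into $x_1,\dots,x_k$, three further groups of size $t$, and the last candidate $x_n$. Any others are unused. Call a probability *negligible* if it is at most $Ce^{-cn}$.

Define $A_0=[-\rho/2,\rho/2]$ and $A_{j+1}=A_j\cup(A_j+x_{j+1})$. Thus $A_j$ is the set of points within $\rho/2$ of a subset sum of $x_1,\dots,x_j$. We call such points *covered*. We will use the identity
$$
\int_{\mathbb R}\mu\big(A\cap(A+x)\big)\,dx=\mu(A)^2.\tag{2}
$$

### A.1 Growth on the Line

Let $a_j=\mu(A_j)$ and $\theta=\mu(A_j\cap(A_j+x_{j+1}))/a_j\in[0,1]$. Then $a_{j+1}=(2-\theta)a_j$, and (2) gives $\mathbb E[\theta\mid A_j]\le a_j/2$. Since $1/(2-\theta)\le(1+\theta)/2$,
$$
\mathbb E\big[a_{j+1}^{-1}\mid A_j\big]\le\tfrac12a_j^{-1}+\tfrac14 .
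$$
Hence $\mathbb E[a_k^{-1}]\le2^{-k}/\rho+1/2=3/2$. By Markov's inequality, $a_k\ge2e^{-\beta^2n/4}$ except with negligible probability.

By Hoeffding's inequality, a fixed subset sum exceeds $\beta n$ in absolute value with probability at most $2e^{-\beta^2n/2}$. As $2^k\rho=1$, the part of $A_k$ outside $[-\beta n-1,\beta n+1]$ has expected measure at most $2e^{-\beta^2n/2}$. So its measure is at most $e^{-\beta^2n/4}$, except with negligible probability.

On these two events there is a unit interval $I\subset[-2\beta n,2\beta n]$ with $\mu(A_k\cap I)\ge e^{-\beta n}$. Condition on $x_1,\dots,x_k$ and fix such an $I$.

### A.2 Growth inside an Interval

Let $G_0=A_k\cap I$ and $G_{j+1}=\big(G_j\cup(G_j+x_{k+j+1})\big)\cap I$ for $j<t$. Write $p=\mu(G_j)$ and $\Delta=\mu(G_{j+1})-p\in[0,p]$. Each $z\in I\setminus G_j$ is added with conditional probability $p/2$, because $z-G_j\subset[-1,1]$. Therefore $\mathbb E[\Delta\mid G_j]=p(1-p)/2$.

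The function $\Phi(p)=(1-p)/p$ satisfies
$$
\Phi(p+\Delta)=\Phi(p)-\frac{\Delta}{p(p+\Delta)}\le\Phi(p)-\frac{\Delta}{2p^2}.
$$
Thus $\mathbb E[\Phi(p+\Delta)\mid G_j]\le\frac34\Phi(p)$. Since $1-p\le\Phi(p)$ and $G_t\subset A_{k+t}$,
$$
\mathbb E\,\mu(I\setminus A_{k+t})\le(3/4)^te^{\beta n}\le e^{-2\beta n}.
$$
So $\mu(I\setminus A_{k+t})\le q_0:=e^{-\beta n}$, except with negligible probability.

### A.3 Closing the Gaps

Let $r$ be the least integer with $(3/2)^r\beta\ge1$. Except with negligible probability, the second group contains $r$ candidates in $[-\frac1{4r},\frac1{4r}]$. Given their indices, the first $r$ of these are independent and uniform on that interval. Add them one at a time.

Let $I_j$ be $I$ shortened by $j/(4r)$ at each end. Let $H_j$ be the uncovered part of $I_j$ after $j$ additions. If the next candidate is $x$, then $H_{j+1}\subset H_j\cap(H_j+x)$. By (2),
$$
\mathbb E[\mu(H_{j+1})\mid H_j]\le2r\,\mu(H_j)^2 .
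$$
Set $q_{j+1}=q_j^{3/2}$. If $\mu(H_j)\le q_j$, then $\mu(H_{j+1})\le q_{j+1}$ except with probability $2r\sqrt{q_0}$. Hence $\mu(H_r)\le e^{-n}<\rho/2$, except with negligible probability.

The interval $I_r$ has length $1/2$. Each of its points is now within $\rho/2$ of a covered point, and so within $\rho$ of a subset sum.

### A.4 Translation to the Target

Each candidate lies in $[\frac14,\frac12]$ with probability $1/8$, and likewise in $[-\frac12,-\frac14]$. Except with negligible probability, the third group contains at least $10\beta n$ candidates of each kind. Their partial sums start at 0, move in steps of at most $1/2$, and reach $\pm2.5\beta n$.

For any $z\in[-1,1]$, the interval $z-x_n-I_r$ has length $1/2$ and lies in $[-2\beta n-2,2\beta n+2]$. It therefore contains one of these partial sums. Thus $z$ is within $\rho$ of a subset sum that includes $x_n$. ∎

## B Proof of Theorem 2

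We use a special case of Rudelson and Vershynin (2009, Theorem 1.1). If $R$ is an $N\times q$ matrix of independent uniform signs and $N\ge q$, then for all $t>0$,
$$
\mathbb P\Big(s_{\min}(R)\le t\big(\sqrt N-\sqrt{q-1}\big)\Big)\le(Ct)^{N-q+1}+e^{-cN},\tag{3}
$$
where $c$ and $C$ are absolute.

**Lemma 3.** *For each $\gamma\in(0,1]$ there is $\alpha>0$ with the following property. For every $p\ge1$ there are $b_1,\dots,b_D\in\{0,1\}^p$, with $D\le(1+\gamma)p$, such that whenever $T\subset[D]$, $|T|\ge(1-\alpha)D$ and $\|w\|\le1$, we can write $w=\sum_{a\in T}c_ab_a$ with all $|c_a|\le1$.*

*Proof.* First let $p\ge p_0(\gamma)$ be large, and put $D=\lfloor(1+\gamma)p\rfloor$. Let the $b_a$ be the rows of $B=(J+R)/2$, where $J$ is the all-ones matrix and $R$ is a $D\times p$ random sign matrix. If $\alpha\le\gamma/8$, each admissible $T$ has $|T|\ge(1+\gamma/2)(p+1)$.

Restricting to the rows in $T$, we have
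$$
B_T\theta=\tfrac12\,[R_T,\ \mathbf 1]\begin{pmatrix}\theta\\ \sum_j\theta_j\end{pmatrix},
\qquad\text{so}\qquad s_{\min}(B_T)\ge\tfrac12s_{\min}([R_T,\ \mathbf 1]).
$$
Multiplying the rows of $[R_T,\mathbf 1]$ by independent signs preserves its singular values and yields a matrix of independent signs. Apply (3) with $Ct=1/e$. For large $p$ it gives $\mathbb P(s_{\min}(B_T)<1)\le2e^{-c'\gamma p}$, with $c'$ absolute.

There are at most $(e/\alpha)^{\alpha D}$ admissible sets, which is at most $e^{c'\gamma p/2}$ for small $\alpha$. So some $B$ has $s_{\min}(B_T)\ge1$ for all of them. The minimum-norm solution of $B_T^\top c=w$ then has $\|c\|\le1$.

For $p<p_0$, take the standard basis and decrease $\alpha$ below $1/p_0$, which forces $T=[D]$. ∎

**Proof of Lemma 1.** Apply Lemma 3 and Theorem 1 with $\gamma/3$ in place of $\gamma$. Put $k=\lfloor n/D\rfloor$. Since $(1+\gamma/3)^2\le1+\gamma$,
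$$
k\ge(1+\gamma/3)\log_2\frac1{\varepsilon+\zeta}+\frac C2-1 .
$$
Prune the first layer so that, for each $a\in[D]$, exactly $k$ neurons are assigned to compute $\sigma(\langle b_a,x\rangle)$ and $k$ to compute $\sigma(-\langle b_a,x\rangle)$.

Call a pair $(i,a)$ *good* if both corresponding $k$-tuples of weights into output $i$ are $(\varepsilon,\zeta)$-covering. These events are independent. For large $C$, Theorem 1 bounds the probability of a bad pair by $e^{-c_1k}$, with $c_1=c_1(\gamma)>0$. A given output therefore has more than $\alpha D$ bad pairs with probability at most
$$
2^De^{-c_1k\alpha D}\le e^{-cn},
$$
since $k$ is large and $kD\ge n/2$. Assume that no output has this many. This event does not depend on $W$.

By Lemma 3, row $i$ of $W$ equals $\sum_ac_{ia}b_a$, with $|c_{ia}|\le1$ and only good pairs appearing. For each good pair, prune and perturb the two tuples so that their sums are within $\zeta$ of $c_{ia}$ and $-c_{ia}$ respectively. Prune all other weights.

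We have $u=\sigma(u)-\sigma(-u)$ and $|u|=\sigma(u)+\sigma(-u)$. So the error in output $i$ is at most $\zeta\sum_a|\langle b_a,x\rangle|\le2\zeta p^{3/2}\|x\|$. Summing squares over $i$ proves the lemma. ∎

**Lemma 4.** *Let $f\in\mathcal F$ and $L\xi\le1/2$. Suppose $\|\hat g_\ell(u)-W^\ell u\|\le\xi\|u\|$, for all $u$ when $\ell=1$ and for all nonnegative $u$ when $\ell\ge2$. Then $\hat g=\hat g_L\circ\sigma\circ\dots\circ\sigma\circ\hat g_1$ satisfies $\|f(x)-\hat g(x)\|\le2L\xi\|x\|$.*

*Proof.* Let $\Delta_\ell$ be the distance between the two networks after $\ell$ target layers. The target activations have norm at most $\|x\|$, and $\sigma$ is 1-Lipschitz. Hence $\Delta_\ell\le\Delta_{\ell-1}+\xi(\|x\|+\Delta_{\ell-1})$. It follows that $\Delta_L\le((1+\xi)^L-1)\|x\|\le2L\xi\|x\|$. ∎

**Proof of Theorem 2.** Apply Lemma 1 to each layer with $\zeta=\eta/(4Ld^3)$. The total failure probability is at most $\sum_\ell d_\ell e^{-cn_\ell}\le\delta$. Lemma 4 applies with $\xi=2\zeta d^2=\eta/(2Ld)$. It bounds the error by $(\eta/d)\|x\|\le\eta\|x\|_\infty$. ∎

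## C Proof of Theorem 3

We use three standard facts from Vershynin (2018, Sections 4.2, 4.4 and 8.3).

- **(F1)** A $D\times p$ matrix with $p\le D$ and independent centered entries in $[-1,1]$ has norm at most $C\sqrt D$ with probability at least $1-e^{-D}$.
- **(F2)** For a class of sets of VC dimension $v\ge1$ and $D$ i.i.d. samples, the largest difference between empirical and true probability has expectation at most $C\sqrt{v/D}$.
- **(F3)** The unit sphere of $\mathbb R^p$ has a $\frac14$-net of size at most $9^p$. Every matrix $E$ satisfies $\|E\|\le2\max\varphi^\top E\theta$, where $\varphi$ and $\theta$ range over such nets.

### C.1 A Nonnegative Frame

**Lemma 5.** *There is an absolute $\alpha>0$ with the following property. Let $D\ge Cp$. Let $B\in\mathbb R^{D\times p}$ have rows $b_a$ and independent entries distributed as $\sigma(u)$, where $u\sim\mathrm{Unif}[-1,1]$. With probability at least $1-2e^{-cD}$:*

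- *(a) If $|T|\ge(1-2\alpha)D$ and $\|w\|\le3$, then $w=\sum_{a\in T}c_ab_a$ with all $|c_a|\le18/(\alpha D)$.*
- *(b) $\|B-J/4\|\le C'\sqrt D$ for an absolute constant $C'$.*

*Proof.* The entries have mean $1/4$, so (b) follows from (F1).

For a unit vector $\theta$, the variable $Z=\langle b_1-b_2,\theta\rangle$ has $\mathbb EZ^2=5/24$ and $\mathbb EZ^4\le3$. By the Paley–Zygmund inequality, $\mathbb P(|Z|\ge1/3)\ge8\alpha$ for an absolute $\alpha>0$. Hence $\mathbb P(|\langle b_1,\theta\rangle|\ge1/6)\ge4\alpha$.

The sets $\{b:|\langle b,\theta\rangle|\ge1/6\}$ are unions of two half-spaces, so they form a class of VC dimension $O(p)$. Apply (F2) and McDiarmid's inequality. With probability at least $1-e^{-cD}$, every unit $\theta$ has at least $3\alpha D$ indices $a$ with $|\langle b_a,\theta\rangle|\ge1/6$. At least $\alpha D$ of them lie in $T$, so
$$
\sum_{a\in T}|\langle b_a,\theta\rangle|\ge\alpha D/6 .
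$$
The left side is the support function of the convex set $\{\sum_{a\in T}c_ab_a:|c_a|\le1\}$. This set therefore contains the ball of radius $\alpha D/6$. Rescaling gives (a). ∎

### C.2 Proof of Lemma 2

Denote the three weight matrices by $U,U',V$. Take $\alpha$ from Lemma 5 and put $\tau=36/(\alpha D)$. We may assume $2\tau\le1$.

**First layer.** Prune the negative entries of $U$, leaving $B=\sigma(U)$, and assume the conclusions of Lemma 5. For nonnegative $x$, neuron $a$ outputs $\langle b_a,x\rangle\ge0$.

**Second layer.** Process the $4kD$ rows of $U'$ in order. Call an index $a\in[D]$ *full* once it has $k$ copies. If row $t$ has an entry $U'_{ta}\in[\tau,2\tau]$ with $a$ not full, keep only the first such entry and call $t$ a *copy* of $a$. Otherwise prune the whole row. A copy outputs $U'_{ta}\langle b_a,x\rangle$.

While more than $\alpha D$ indices are not full, each row becomes a copy with conditional probability at least
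$$
1-(1-\tau/2)^{\alpha D}\ge1-e^{-18}\ge\tfrac12 .
$$
If this state persists to the end, fewer than $kD$ copies were made. That has probability at most $\mathbb P(\mathrm{Bin}(4kD,\frac12)<kD)\le e^{-kD/2}$. Condition on a matrix $U'$ for which all but at most $\alpha D$ indices are full.

**Third layer.** For a full index $a$, the coefficients that output $i$ can give to $\langle b_a,x\rangle$ form the set
$$
R_{ia}=\Big\{\sum_{t\text{ a copy of }a}s_t(V_{it}+y_t)U'_{ta}\ :\ s_t\in\{0,1\},\ |y_t|\le\varepsilon\Big\}.
$$
Call $(i,a)$ *good* if every point of $[-\tau,\tau]$ is within $\tau\zeta$ of $R_{ia}$. These events are independent.

The $k$ variables $X_t=V_{it}U'_{ta}/\tau$ are independent and uniform on symmetric intervals with half-lengths in $[1,2]$. Perturbing $V_{it}$ can move $X_t$ by any amount up to $\varepsilon$. Except with probability $e^{-k/8}$, at least $k/4$ of the $X_t$ fall in $[-1,1]$. Given which ones do, those are independent $\mathrm{Unif}[-1,1]$ variables. By Theorem 1 with $\gamma=1$, a pair is bad with probability at most $\alpha/2$ when $C$ is large.

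By Hoeffding's inequality, each output has at most $\alpha D$ bad pairs, except with total probability $p'e^{-\alpha^2D/2}$. Then every set $T_i=\{a:a\text{ is full and }(i,a)\text{ is good}\}$ has size at least $(1-2\alpha)D$.

The failure probabilities so far sum to at most $e^{-cD}$, and none of these events depends on $W$. From now on fix $U,U',V$ and $W$.

**Rounding.** Fix $i$ and list $T_i$ as $a_1,\dots,a_q$. By Lemma 5(a), row $i$ of $W$ equals $\sum_jc_jb_{a_j}$ with $|c_j|\le\tau/2$. If $\zeta=0$, then $c_j\in R_{ia_j}$ and we can realize $W$ exactly. So assume $\zeta>0$.

If $|z|\le\tau-\tau\zeta$, then a good set $R_{ia}$ meets both $[z-2\tau\zeta,z]$ and $[z,z+2\tau\zeta]$. Thus there is a random element of $R_{ia}$ that has mean $z$ and lies within $2\tau\zeta$ of $z$.

Start with $e_{i,0}=0$. For $j=1,\dots,q$, let $z_j=c_j-e_{i,j-1}$. Draw such a random element $\hat c_j\in R_{ia_j}$ for $z=z_j$, using fresh randomness, and put $e_{ij}=\hat c_j-z_j$. This is always possible, because $\zeta\le1/6$ gives
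$$
|z_j|\le\tau/2+2\tau\zeta\le\tau-\tau\zeta .
$$
Let row $i$ of $\widehat W$ be $\sum_j\hat c_jb_{a_j}$. Different pairs $(i,a)$ use disjoint entries of $V$, so every outcome $\widehat W$ is realized by a ticket.

**The error.** Since $\hat c_j-c_j=e_{ij}-e_{i,j-1}$, summation by parts shows that row $i$ of $E=\widehat W-W$ equals
$$
\sum_{j=1}^qe_{ij}v_{ij},\qquad v_{ij}=b_{a_j}-b_{a_{j+1}}\ \ (j<q),\qquad v_{iq}=b_{a_q}.
$$
The common mean of the $b_a$ cancels in the differences. So for any unit vector $\theta$, Lemma 5(b) gives
$$
\sum_j\langle v_{ij},\theta\rangle^2\le4\|B-J/4\|^2+p\le C_1D,
$$
with $C_1$ absolute.

Treat the rows one after another. The $e_{ij}$ are then martingale differences bounded by $2\tau\zeta$. For unit vectors $\varphi$ and $\theta$, apply Azuma's inequality to $\varphi^\top E\theta=\sum_{i,j}\varphi_i\langle v_{ij},\theta\rangle e_{ij}$:
$$
\mathbb P(\varphi^\top E\theta>s)\le\exp\Big(-\frac{s^2}{8C_1\tau^2\zeta^2D}\Big).
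$$
For $s=\sqrt{8C_1}\,\tau\zeta D$, the right side is $e^{-D}$. Since $9^{p+p'}e^{-D}<1$, (F3) shows that some outcome has $\|E\|\le2s$. As $\tau D=36/\alpha$, this is at most $C_0\zeta$. ∎

### C.3 Assembling the Network

The first layer of the candidate converts the input into a nonnegative vector. For each $j\in[d_0]$ and each sign, we want a separate neuron whose weight on $x_j$ has that sign and has magnitude in $[1/2,1]$. Its other weights are pruned.

Scan the $D$ neurons, testing each against the next unmet requirement. Each test succeeds with conditional probability $1/4$. Since $D\ge16d_0$, all requirements are met except with probability $e^{-D/32}$. Discard the unused neurons. The selected ones output
$$
\tilde x=\big(u_j^+\sigma(x_j),\ u_j^-\sigma(-x_j)\big)_{j\in[d_0]},\qquad u_j^\pm\in[\tfrac12,1].
$$
Then $\tilde x$ is nonnegative and $\|\tilde x\|\le\|x\|$. Moreover $x=P\tilde x$ for a matrix $P$ with $\|P\|\le2\sqrt2<3$.

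Apply Lemma 2 with $\zeta=\eta/(2C_0L)$ to the $L$ blocks, with targets $W^1P,W^2,\dots,W^L$. Its condition on $k$ holds because
$$
\log\frac1{\varepsilon+\zeta}\le\log(2C_0)+\log\frac1{\varepsilon+\eta/L}
\qquad\text{and}\qquad\varepsilon+\eta/L\le\tfrac12 .
$$
The total failure probability is at most $e^{-D/32}+Le^{-cD}\le\delta$. Lemma 4 with $\xi=\eta/(2L)$ completes the proof. ∎

## D Proof of Theorem 4

**Lemma 6.** *Let $X$ be uniform on $Q=[-1,1]^N$. Let $P:\mathbb R^N\to\mathbb R^r$ be linear and surjective, and let $z\in\mathbb R^r$. For all $\varepsilon,t>0$,*
$$
\mathbb P\big(\exists y\in\varepsilon Q:\ P(X+y)=z\big)\le e^{tN}(2\varepsilon/t)^r .
$$

*Proof.* Give $\mathbb R^r$ the norm whose unit ball is $K=PQ$. The event is $X\in T$, where $T=\{x\in Q:\|Px-z\|_K\le\varepsilon\}$.

Choose a maximal subset of $tK$ with pairwise distances greater than $2\varepsilon$. The balls of radius $2\varepsilon$ around its points cover $tK$, so it has at least $(t/2\varepsilon)^r$ points. Lift each point to some $u\in tQ$. The translates $T+u$ are disjoint and lie in $(1+t)Q$. Comparing volumes proves the claim. ∎

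Write $m=2n_1$, and let $V$ be the $d\times m$ random matrix. Put $t=\gamma/6$ and $\lambda=2\varepsilon/t$.

**Structure of an exact ticket.** Each hidden neuron of a ticket computes $\sigma(\pm\langle b,x\rangle)$ for some $b\in\{0,1\}^d$. Group the neurons with $b\ne0$ according to $b$. Output $i$ then has the form
$$
\sum_b\Big(c_{ib}^+\,\sigma(\langle b,x\rangle)+c_{ib}^-\,\sigma(-\langle b,x\rangle)\Big),
$$
where $c^\pm_{ib}$ is a sum of retained entries of $V+Y$.

Distinct nonzero binary vectors define distinct hyperplanes. If the ticket equals $Wx$, it has no kink across any of them. Writing $w_i$ for row $i$ of $W$, we obtain
$$
c_{ib}^++c_{ib}^-=0,\qquad\sum_bc_{ib}^+\,b=w_i.\tag{4}
$$

Say that $i$ *uses* $b$ if $c_{ib}^+\ne0$. The vectors used by $i$ span $\mathbb R^d$, since otherwise a nonzero rational vector would be orthogonal to $w_i$. Prune the weights from each group to the outputs that do not use it, and discard the groups that no output uses. The function is unchanged. Each remaining group contains neurons of both signs, so it has size at least 2.

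The *pattern* of the ticket records the groups, their vectors $b$, the pairs $(i,b)$ in use, and the mask on each such pair. Let $M$ be the number of pairs in use. By the spanning property, $M\ge d^2$.

**Probability of one pattern.** Fix a pattern that can arise in this way. The $2M$ linear forms $c^\pm_{ib}$ are nonzero and have disjoint supports, so they are linearly independent. Together with the spanning property, this shows that (4) imposes $M+d^2$ independent linear equations on $V+Y$. By Lemma 6, they can be satisfied with probability at most $e^{tmd}\lambda^{M+d^2}$.

**Counting patterns.** A pattern with $M$ pairs has at most $M$ groups, so there are at most $(M+1)^m$ possible groupings. Fix one, with group sizes $m_G\ge2$. Each group has at most $2^d$ choices of vector. Each output either does not use the group, or uses it with one of at most $2^{m_G}$ masks. Summing over all patterns with this grouping gives
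$$
\sum4^{-(\text{number of pairs in use})}\le\prod_G2^d\Big(1+\frac{2^{m_G}}4\Big)^d\le\prod_G2^{m_Gd}\le2^{md}.
$$
Hence at most $(M+1)^m4^M2^{md}$ patterns have $M$ pairs.

**Union bound.** An exact ticket exists with probability at most
$$
2^{md}e^{tmd}\lambda^{d^2}\sum_{M\ge d^2}(M+1)^m(4\lambda)^M .
$$
For $d\ge6$, the ratio of consecutive terms is at most $4\lambda e^{m/d^2}\le8\sqrt\varepsilon/t$. This is at most $1/2$ for small $\varepsilon$, so the sum is at most twice its first term.

Choose $d_*\ge6$ so that $\log_2(d^2+1)\le\gamma d/4$ for all $d\ge d_*$. Since $t\log_2e\le\gamma/4$ and $m\le2(1-\gamma)d\log_2(1/\varepsilon)$,
$$
2^{md}e^{tmd}(d^2+1)^m\le2^{(1+\gamma/2)md}\le\varepsilon^{-(2-\gamma)d^2}.
$$
The probability is therefore at most
$$
2\,\varepsilon^{-(2-\gamma)d^2}(4\lambda^2)^{d^2}=2\big(16\varepsilon^\gamma/t^2\big)^{d^2}.
$$
This is at most $\varepsilon^{\gamma d^2/2}$ when $\varepsilon_*$ is small enough. ∎

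## E Proof of Theorem 5

We use the theorem of Warren (1968) in the form given by Goldberg and Jerrum (1995). A family of $s\ge N$ real polynomials of degree at most $h$ in $N$ variables realizes at most $(8ehs/N)^N$ sign vectors in $\{-1,0,1\}^s$.

Put $\rho=\varepsilon+\eta$, $K=\lfloor1/\rho\rfloor\ge2$ and $r=d^2$.

**No narrow layers.** Suppose a hidden layer has fewer than $d$ neurons. By the Borsuk–Ulam theorem, every ticket then has $\hat g(x)=\hat g(-x)$ for some unit vector $x$. Such a ticket cannot approximate $x\mapsto x/2$ within $1/4$. So every layer has at least $d$ neurons. Consequently $r\le N$, and the number $H$ of hidden neurons satisfies $dH\le N$.

**A random target.** Let $\theta\in[-1,1]^N$ list the random weights, with an unused independent uniform variable in place of each deterministic weight. Let $u$ be uniform on $[-1,1]^{d\times d}$ and independent of $\theta$. Put $W=\kappa u/\sqrt d$.

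By (F1), for a small absolute $\kappa\le1/2$, the matrix $W$ satisfies the norm conditions of the theorem with probability at least $1/2$. Hence, with probability at least $1/4$ over $(\theta,u)$, some ticket approximates $W$. Call this event *success*.

**Polynomial maps.** Fix a mask, and fix which hidden neurons are active on each of the $d$ standard basis vectors. There are at most $2^N2^{dH}\le4^N$ such choices. For each choice, the outputs on the basis vectors, multiplied by $\sqrt d/\kappa$, form a polynomial map $\Psi:\mathbb R^N\to\mathbb R^r$ of degree at most $h$ in the perturbed weights.

On success, each of these $d$ outputs has Euclidean error at most $\eta$, and so $\ell_1$ error at most $\eta\sqrt d$. Thus, for some such $\Psi$ and some $\theta'$,
$$
\|\theta'-\theta\|_\infty\le\frac1K,\qquad\|\Psi(\theta')-u\|_1\le\frac r{\kappa K}.\tag{5}
$$

**Counting cells.** Let $q(a)$ be $\lfloor Ka\rfloor$ clipped to $[-K,K]$, applied coordinatewise. The vector $q(\theta',\Psi(\theta'))$ is determined by comparing each coordinate with the numbers $j/K$, $|j|\le K$. These comparisons are the signs of $(2K+1)(N+r)\le6KN$ polynomials. By Warren's theorem, the vector takes at most $(48ehK)^N$ values for each $\Psi$.

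Since $|q(a)-q(a')|\le K|a-a'|+1$, (5) places $q(\theta,u)$ within $\ell_1$ distance $(3+1/\kappa)N$ of one of these values. An $\ell_1$ ball of that radius in $\mathbb Z^{N+r}$ has at most $C^N$ points. Finally, each value of $q(\theta,u)$ has probability at most $(2K)^{-N-r}$. Using $2K\ge1/\rho$, we get
$$
\frac14\le4^N(48ehK)^NC^N(2K)^{-N-r}\le(C'h)^N\rho^{\,r}.
$$
Taking logarithms gives $d^2\log(1/\rho)\le N\log(4C'h)$, which proves the theorem. ∎
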